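# Minimax Rates for Producer-Side A/B Tests of Rankings with Smooth Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

A producer-side A/B test of a recommender system must merge two conflicting counterfactual rankings into one displayed list. Existing merges are judged by properties of that list, whereas the experimenter wants the effect of launching the new ranking. We determine how accurately this effect can be estimated. There are $n$ producers, and each session lists at most $L$ of them. The sessions and their counterfactual rankings are unaffected by the experiment. Each producer's response is an unknown bounded function of her own ranks, with $k$ orders of smoothness relative to given session weights. The producer-consumer graph is arbitrary.

We prove that the minimax mean squared error, in the worst marketplace, has order $(\Delta/n)^{2k/(2k+1)}$. Here $\Delta=1$ for unrestricted merges, $\Delta=\sqrt L$ for merges that preserve the order within each arm, and $\Delta=L$ when every session shows one of the two rankings. The lower bounds hold for designs that know the whole marketplace. The upper bounds are attained by an online design, PRiME, that sees each session and its weights only on arrival. We also show that UniCoRn admits no uniformly consistent estimator when both arms hold a fixed share of the producers. Finally, for $k\ge2$, a design that knows neither the graph nor the weights must remember past sessions to attain the unrestricted rate.

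## 1 Introduction

Before a platform launches a ranking model, it wants to know how sellers or creators will respond. A producer appears in many sessions, and her decision to return or to post depends, usually nonlinearly, on the exposure she accumulates. An ideal experiment would give a treated producer her treatment rank in every session, and a control producer her control rank. This is generally impossible, because two producers can claim the same slot.

Ha-Thuc et al. [1] make such conflicts rare by measuring few producers. Nandy et al. [2] allow large arms. Their design, UniCoRn, at full mixing minimizes the squared distance between displayed and ideal ranks. They point out that this criterion does not by itself control the error of the estimated effect. Wang and Ba [3] adjust the tie-breaking so that both arms receive comparable attention, in a model whose outcomes are additive over items. These works leave open what accuracy is achievable, and which merge achieves it.

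The general theory of interference does not settle these questions. For bipartite experiments, Harshaw et al. [4] assume a linear response and a sufficiently sparse graph. The conflict graph design [5] and the minimax theories of Kandiros, Harshaw and Sävje [6] and Karwa and Airoldi [7] allow an arbitrary outcome at each exposure. An outcome is then informative only if the target exposure is realized exactly, and in a dense marketplace this can fail for an entire arm. We instead assume smoothness, and we use the freedom to display a third ranking.

Our design gives each producer a random priority. *A producer with the best possible priority would receive her ideal rank in every session, and her expected response is a smooth function of her priority, however dense the graph is.* We therefore extrapolate to that priority. Very popular producers are an obstacle, because one random draw of theirs can move many outcomes. We retire them from the measurement at a random time and reweight those who remain.

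Our contributions, under the assumptions of Section 2, are the following.

- We find the minimax rate for three classes of designs. Root mean squared error $\epsilon$ requires, in the worst marketplace, order $\Delta\,\epsilon^{-2-1/k}$ producers. Thus merging saves a factor $L$, and preserving the order within arms gives back a factor $\sqrt L$.
- We attain all three rates online, with no bound on degrees. With undersmoothing and a nondegenerate variance, we obtain asymptotically exact confidence intervals.
- We show that UniCoRn, and every design that minimizes squared rank error, has worst-case error bounded away from zero when both arms hold a fixed share of the producers.
- We show that stateless designs, including those of [1, 2, 3], have worst-case mean squared error at least of order $n^{-3/4}$, already for quadratic responses.

Several tools are borrowed. Conflicts are resolved by an ordering in [5], and by local extrema of random priorities in [8, 9]. Wang [10] compares two matchings through their alternating paths and cycles. Polynomial extrapolation under interference appears in [11], across the stages of a rollout. Higher-order kernels and Hellinger bounds are standard [12]. Random termination with reweighting is the Russian roulette of Monte Carlo simulation.

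Section 2 defines the problem. Section 3 presents the design and its guarantees, Section 4 compares it with existing methods, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Problem setup

**Notation and terminology:** A *marketplace* has producers $[n]=\{1,\dots,n\}$ and a finite sequence of time-stamped sessions. Session $s$ has a set $\mathcal I_s$ of at most $L$ producers, each with one item. The control and treatment models give $a\in\mathcal I_s$ the counterfactual ranks $R_0(a,s)$ and $R_1(a,s)$. The displayed rank is $R(a,s)$.

The marketplace also specifies weights $w_{a,s}\ge0$ on the sessions of each producer, with $\sum_s w_{a,s}\le1$. *Equal weights* means $w_{a,s}=1/d_a$, where $d_a$ is her number of sessions. Nothing in the marketplace depends on the displayed rankings.

The response $Y_a=Y_a(R)$ is a fixed unknown function of the ranks $(R(a,s))_s$. It is observed once, after the experiment. The target is the launch effect
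$$\tau=\frac1n\sum_{a}\{Y_a(R_1)-Y_a(R_0)\}.$$

Write $\nabla_sY_a$ for the change in $Y_a$ when her rank in session $s$ is moved from one value to another.

**Definition 1.** Let $k\ge1$ be an integer. The responses are *$k$-smooth* if $|Y_a|\le1$ and
$$|\nabla_{s_1}\cdots\nabla_{s_j}Y_a|\le w_{a,s_1}\cdots w_{a,s_j}$$
for every $a$, every $1\le j\le k$, all distinct sessions $s_1,\dots,s_j$ of $a$, and all choices of ranks.

For $k=1$, this says that no session matters more than its weight. An example for general $k$ is
$$Y_a=f_a\Big(\sum_s w_{a,s}\,g_{a,s}(R(a,s))\Big),$$
where $f_a$ and its first $k$ derivatives are bounded by one, and the attention functions $g_{a,s}$ take values in $[0,1]$. All these functions may be unknown, and attention need not vary smoothly with rank.

**Designs and their risk:** A *design* is a random choice of the displayed rankings. It may depend on the whole marketplace, but not on the response functions. An *estimator* may use the marketplace, the design's random choices and the observed responses. We study three classes of designs and attach a number $\Delta$ to each.

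| Class | Requirement | $\Delta$ |
|---|---|---|
| Unrestricted | None. | $1$ |
| Order-preserving | The producers are partitioned once into arms $P_0,P_1$, in any way. In each session, the items of $P_z$ appear in their $R_z$ order. | $\sqrt L$ |
| Unmerged | Each session displays $R_0$ or $R_1$. | $L$ |

The second class contains UniCoRn for every mixing parameter $\alpha$, the design of [3], and any design that sorts items by their own arm's score. The third contains consumer-side randomization, with or without clustering, and switchbacks.

**Definition 2.** The *minimax risk* of a class is
$$\mathcal R_k(n,L)=\sup_{\text{marketplaces}}\ \inf_{\substack{\text{designs in the class}\\ \text{estimators }\hat\tau}}\ \sup_{k\text{-smooth responses}}\mathbb E(\hat\tau-\tau)^2 .$$

Positive constants $c,C$ depend only on $k$ unless stated otherwise.

## 3 PRiME: Priority Merging with Extrapolation

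### 3.1 The PRiME algorithm

Each producer receives an arm $Z_a$ and a priority $U_a$. We say that $b$ is *ahead of* $a$ if $U_b<U_a$. In each session, some producers are *active*.

A *merge rule* builds the displayed ranking from the arms and the priority order of the active producers. It also names *rivals* $N_{a,s}\subseteq\mathcal I_s\setminus\{a\}$, which depend only on the session and the arms. We require the following property.

> **(P)** Given the session and the arms, the rank of an active producer $a$ is determined by the priority-ordered list of active rivals ahead of her. If that list is empty, her rank is $R_{Z_a}(a,s)$.

The algorithm uses upper bounds $\bar w_{a,s}\ge w_{a,s}$ that are determined by the marketplace and available when session $s$ arrives. Let $\Lambda\ge1$ satisfy $\sum_s\bar w_{a,s}\le\Lambda$ for all $a$. There are two main cases.

- If the weights arrive with the sessions, take $\bar w=w$ and $\Lambda=1$.
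- For equal weights with unknown $d_a$, take $\bar w_{a,s}=1/t$ in the $t$-th session of $a$. Then $\Lambda=1+\log\max_a d_a$ works, and no side information is needed.

Let $K$ be the polynomial of degree less than $k$ with $\int_0^1K(u)u^j\,du=1_{\{j=0\}}$ for $0\le j<k$. For $h\in(0,1]$, put $K_h(u)=h^{-1}K(u/h)1_{\{u\le h\}}$.

**Algorithm 1** (PRiME with a given merge rule and parameters $h,k$).

1. Independently for each $a$, draw $Z_a\sim\mathrm{Bernoulli}(1/2)$ and $U_a,V_a\sim\mathrm{Uniform}[0,1]$. Set her *load* $\ell_a$ to zero.
2. For each session $s$, in order:
   - For every $a\in\mathcal I_s$ and $b\in N_{a,s}$, add $\bar w_{a,s}$ to $\ell_b$.
   - Declare $b\in\mathcal I_s$ active if $U_b\le h$ and $V_b(1+h\ell_b)\le1$.
   - Display the ranking given by the merge rule.
3. Using the final loads, put $q_a=1/(1+h\ell_a)$ and $\nu_a=\sum_sw_{a,s}|N_{a,s}|$. Return
$$\hat\tau=\frac2n\sum_a(2Z_a-1)\,\psi_aY_a,\qquad \psi_a=\frac{K_h(U_a)}{q_a}\,1_{\{V_a\le q_a,\ h\nu_a\le1\}}.$$

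The load bounds a producer's accumulated influence on others. Once it passes her random threshold, she stays inactive. The factor $1/q_a$ corrects for this retirement.

### 3.2 Handling the three classes

Fix a session and omit it from the notation.

**Swap rule (unrestricted):** Define a permutation $\pi$ of the items by $R_0(\pi a)=R_1(a)$. Producer $a$ *fires* if she is active, $Z_a=1$, $\pi a\ne a$, and neither $\pi a$ nor $\pi^{-1}a$ is an active producer ahead of her. Start from $R_0$ and exchange the slots of $a$ and $\pi a$ for each $a$ that fires. The rivals of $a$ are $\{\pi^{-2}a,\pi^{-1}a,\pi a\}\setminus\{a\}$.

**Patchwork rule (order-preserving):** An order-preserving ranking of $m$ items is a monotone lattice path. A step in direction $z$ displays the next item of arm $z$. Let $\gamma_z(t)\in\mathbb Z^2$ count the items of each arm among the top $t$ of $R_z$. The path $\gamma_z$ gives every item of arm $z$ its ideal rank. In particular, $\gamma_0$ is UniCoRn with $\alpha=0$.

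We switch between these two paths as follows.

1. Put $\delta=\max_{z,t}\|\gamma_z(t)-(t/2,t/2)\|_\infty$ and $B=\lceil4\delta\rceil$. Place checkpoints at $t_j=\min(jB,m)$ for $0\le j\le\lceil m/B\rceil$.
2. Item $a$ belongs to block $j$ if $t_{j-1}<R_{Z_a}(a)\le t_j$. It *votes* at those of the checkpoints $j-2,\dots,j+1$ that exist.
3. Let $z_j$ be the arm of the active voter with smallest $U$ at checkpoint $j$. If there is none, let $z_j=0$.
4. Join the points $\gamma_{z_j}(t_j)$ in order. Where $z_{j-1}=z_j$, follow $\gamma_{z_j}$. Elsewhere, take the steps in direction 0 first.

The rivals of an item in block $j$ are the other items in blocks $j-3,\dots,j+3$.

**Leader rule (unmerged):** Display $R_z$, where $z$ is the arm of the active producer with smallest $U$. If there is none, display $R_0$. All producers in the session are rivals of one another.

**Lemma 1.** Each rule yields a ranking in its class and satisfies (P). Moreover, $\mathbb E|N_{a,s}|^j\le C_j\Delta^j$ for every integer $j\ge1$, where $C_j$ depends only on $j$.

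The swap rule needs the treatment model only in sessions that contain a producer with $U_a\le h$. Each session has this property with probability at most $hL$.

### 3.3 Theoretical results

**Theorem 1 (Minimax rates and optimality of PRiME).** Let $k\ge1$ and $2\le L\le n$. For each of the three classes,
$$c\,(\Delta/n)^{2k/(2k+1)}\le\mathcal R_k(n,L)\le C\,(\Delta/n)^{2k/(2k+1)}.$$
The upper bound is attained by Algorithm 1 with the corresponding rule, $\bar w=w$, and $h=\Delta^{-1}(\Delta/n)^{1/(2k+1)}$. The lower bound holds even with equal weights and with responses that never decrease when a rank improves.

For the upper bound, we compare $\hat\tau$ with an estimator from the ideal experiment without conflicts:
$$\hat\tau^*=\frac2n\sum_a(2Z_a-1)K_h(U_a)Y_a^*,\qquad Y_a^*=Y_a(R_{Z_a}).$$
This is a sum of independent terms, with mean $\tau$ and variance at most $C/(nh)$.

**Theorem 2 (Error bounds and confidence intervals).** Run Algorithm 1 with any of the three rules, in any marketplace.

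1. For $k$-smooth responses,
$$\mathbb E(\hat\tau-\hat\tau^*)^2\le C\Big\{(h\Delta)^{2k}+\frac{\Lambda\Delta}n\Big\},\qquad
\mathbb E(\hat\tau-\tau)^2\le C\Big\{(h\Delta)^{2k}+\frac1{nh}+\frac{\Lambda\Delta}n\Big\}.$$
2. Suppose that the responses are 1-smooth, and that each is a sum of functions of at most $j$ ranks. With the swap rule, $h=1/3$ and $k=3j+1$, the estimator is unbiased and has variance at most $C_j\Lambda/n$.
3. Consider a sequence of marketplaces with $k$-smooth responses in which $n^{-1}\sum_a\{Y_a(R_0)^2+Y_a(R_1)^2\}$ is bounded away from zero. If $nh\to\infty$, $h\Lambda\Delta\to0$ and $nh(h\Delta)^{2k}\to0$, then
$$\frac{\hat\tau-\tau}{\hat\sigma}\Rightarrow N(0,1),\qquad\text{where }\hat\sigma^2=\frac4{n^2}\sum_aK_h(U_a)^2Y_a^2 .$$

By part 1, with equal weights and no side information, PRiME keeps the rates of Theorem 1 whenever $\log\max_ad_a\le(n/\Delta)^{1/(2k+1)}$.

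## 4 Comparison with existing methods

### 4.1 Designs that minimize rank error

Given arms $P_0,P_1$, let $R^*(a,s)=R_z(a,s)$ for $a\in P_z$. The criterion of [2] asks for a ranking that minimizes $\sum_a\{R(a,s)-R^*(a,s)\}^2$.

UniCoRn($\alpha$) freezes each control item in its control slot with probability $1-\alpha$. Each remaining item is scored by its rank among the remaining items under its own arm's model. These items fill the remaining slots in order of score.

**Theorem 3 (Inconsistency at fixed ramps).** Let $0<\eta\le1/2$ and $n\ge2/\eta$. There is a marketplace with $L=4$ and equal weights in which the following holds. Suppose that, with probability at least $1/2$, a design puts at least $\eta n$ producers in each arm. Suppose that it displays minimizers of the squared rank error, or outputs of UniCoRn($\alpha$) for any $\alpha$, with any tie-breaking. Then every estimator has mean squared error at least $c\,\eta^{4k}$ for some $k$-smooth responses.

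These designs spread rank errors over all producers. Consistent estimation needs some producers whose exposure is almost exactly right.

### 4.2 Stateless designs

Call a design *stateless* if each displayed ranking is a function of the session's time stamp, its items, its two counterfactual rankings, and a random seed whose law does not depend on the marketplace. The seed may contain arbitrarily correlated producer labels and session coins. The designs of [1, 2, 3] are stateless.

**Theorem 4 (The cost of having no memory).** For all large $n$, and every stateless design and estimator, there are a marketplace and responses with $\mathbb E(\hat\tau-\tau)^2\ge c\,n^{-3/4}$, where $c$ is absolute. The marketplace has $L=2$, equal weights and $\max_ad_a\le n^2$. The responses are $k$-smooth for every $k$, and each is a sum of functions of at most two ranks.

For $k\ge2$, this is polynomially worse than the unrestricted minimax rate. On the same instances, Theorem 2(2) gives mean squared error $O(\log n/n)$ without side information.

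## 5 Discussion

For smooth responses, the worst-case difficulty of a producer-side test is set by how many items in a session can block a given item's ideal rank. A bounded number suffices when swaps are allowed. Preserving both orders raises it to order $\sqrt L$, the scale on which the arm counts of the two rankings drift apart. The same drift underlies the rank variance bound in [2, Theorem 2]. Knowing the graph in advance does not improve any of the three worst-case rates.

**Limitations and future work:** A particular marketplace, such as one made of many disconnected clusters, can be easier than the worst case. We have not optimized constants or run experiments. The smoothness order and the weights are modelling inputs, and a maximum over many sessions is generally not smooth in our sense. The swap rule can move a displaced item far from both of its counterfactual ranks.

We also exclude feedback from displayed rankings to later sessions or scores, which is known to bias counterfactual merging [13]. Finding optimal designs under such feedback remains open.

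## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** The leader rule is immediate.

*Swap rule.* Two neighbours on a cycle of $\pi$ cannot both fire. Hence the exchanged pairs are disjoint, and the output is a ranking. The rank of $a$ is $R_1(a)$ if she fires, $R_0(\pi^{-1}a)$ if $\pi^{-1}a$ fires, and $R_0(a)$ otherwise.

Let $a$ be active. Then $\pi^{-1}a$ can fire only if it is active and ahead of $a$. In that case, any producer that blocks it is also ahead of $a$. So both firing events are determined by the ordered list of active rivals ahead of $a$. If this list is empty, her rank is $R_{Z_a}(a)$. There are at most three rivals.

*Patchwork rule.* If $t'-t\ge4\delta$, then coordinatewise
$$\gamma_z(t)\le t/2+\delta\le t'/2-\delta\le\gamma_{z'}(t')\quad\text{for all }z,z'.$$
Also $\gamma_0(m)=\gamma_1(m)$. Therefore $\gamma_z(t_{j-1})\le\gamma_{z'}(t_j)$ for all $j,z,z'$, and the construction gives a monotone path.

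Let $a$ lie in block $j$ and be the $i$-th item of her arm $z$. The $z$-coordinate of $\gamma_z(t_{j-1})$ is less than $i$, and that of $\gamma_z(t_j)$ is at least $i$. By the preceding inequality, the displayed path takes its $i$-th step in direction $z$ between checkpoints $j-2$ and $j+1$, with indices truncated at the ends. Her rank thus depends only on checkpoints where she votes.

If she is active, each of these checkpoints is decided by her or by an active rival ahead of her. If there is no such rival, then $z_{j-1}=z_j=z$ and her rank is $R_z(a)$. This proves (P).

Each rank is ideal for at most two items, so $|N_{a,s}|\le14B$. Finally, $2\delta$ is the largest absolute value reached by two simple random walks of length $m\le L$. The inequalities of Doob and Khintchine give $\mathbb E\delta^j\le C_jL^{j/2}$. ∎

The lower bounds use two lemmas. The first is a finite-shift version of the van Trees inequality. Let $\rho$ be the density $4\cos^2(2\pi x)$ on $[-1/4,1/4]$.

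**Lemma 2.** Let the vectors $\theta$ and $\xi$ have independent coordinates with density $\rho$, and let $A$ be a fixed matrix. For all vectors $\lambda$ and $v\ne0$, every estimator of $\langle\lambda,\theta\rangle$ based on $\xi+A\theta$ has mean squared error at least
$$\frac{\langle\lambda,v\rangle^2}{256\pi^2(\|v\|^2+\|Av\|^2)}.$$

**Proof.** Since $\|(\sqrt\rho)'\|_2=2\pi$, we have $\|\sqrt\rho(\cdot+t)-\sqrt\rho\|_2\le2\pi|t|$. Squared Hellinger distance is subadditive over products. Hence shifting $X=(\theta,\xi)$ by a vector $d$ changes its law by at most $2\pi\|d\|$ in total variation.

Take $d=t(v,-Av)$, with $t>0$ chosen so that $\|d\|=1/(4\pi)$. This shift leaves the data unchanged and moves the target by $g=t|\langle\lambda,v\rangle|$. Let $e(X)$ be the estimation error. The events $\{|e(X)|<g/2\}$ and $\{|e(X+d)|<g/2\}$ are disjoint, and their probabilities differ by at most $1/2$. So the first has probability at most $3/4$, and $\mathbb Ee(X)^2\ge g^2/16$. ∎

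Fix disjoint sets $G_0,G_1$ of $\lfloor n/2\rfloor$ producers each. Consider a marketplace with equal weights in which all these producers appear, and in which $R_0(a,s)\ne R_1(a,s)$ always. For $a\in G_z$, call session $s$ a *miss* if $R(a,s)\ne R_z(a,s)$. Let $x_a$ be the share of her sessions that are misses. For $0<\varepsilon\le1$, put
$$A_z=\{a\in G_z:x_a<\varepsilon\}.$$

**Lemma 3.** Suppose that a design gives $\min(|A_0|,|A_1|)\le N$ with probability at least $1/2$. Then every estimator has mean squared error at least $c\min(\varepsilon^{2k},1/N)$ for some $k$-smooth responses that never decrease when a rank improves. Here $1/0=\infty$.

**Proof.** Let $\varphi(x)=(1-x)_+^{k+1}$ and $\sigma=\varepsilon^k/(k+1)!$. Draw $\theta_0,\theta_1$ and all $\xi_a$ independently from $\rho$. For $a\in G_z$, set
$$Y_a=\xi_a+\sigma\theta_z\,\varphi(x_a/\varepsilon)+\frac14\sum_sw_{a,s}\operatorname{sign}\{R_z(a,s)-R(a,s)\}.$$
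Any remaining producer has response zero.

Mixed differences of the middle term, up to order $k$, are at most one quarter of the product of the weights. The last term is additive, with first differences at most $w_{a,s}/2$. Also $|Y_a|\le3/4$. So the responses are $k$-smooth. If an improvement in rank changes $x_a$, it raises the last term by $w_{a,s}/4$. This proves monotonicity.

The last term is known to the estimator. Up to a known constant, $\tau=\sigma\lfloor n/2\rfloor(\theta_1-\theta_0)/n$. Condition on the design's choices, which are independent of $(\theta,\xi)$. When $|A_z|\le N$, apply Lemma 2 in the direction of $\theta_z$. The conditional risk is at least $c\sigma^2/(1+\sigma^2N)$. Averaging over the design proves the claim. ∎

**Proof of Theorem 1.** The upper bound follows by substituting $h$ and $\Lambda=1$ into Theorem 2(1), which is proved below. We prove the lower bounds.

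**Step 1 (Unrestricted designs).** Create one two-item session for each pair in $G_0\times G_1$, and let $R_z$ put the member of $G_z$ first. Every session is a miss for one of its members. Take $m=\min(|A_0|,|A_1|)$ producers from each $A_z$. Counting the misses in the sessions between them gives $m^2\le2m\varepsilon\lfloor n/2\rfloor$, so $m\le\varepsilon n$. Apply Lemma 3 with $\varepsilon=n^{-1/(2k+1)}$.

This also proves the other two bounds for $L<400^2$. From now on let $L\ge400^2$. After rounding down, assume that 8 divides $L$.

**Step 2 (The reversal marketplace).** Create one session for each ordered $L$-tuple of distinct producers. Let $R_0$ list the tuple in order, and let $R_1$ reverse it. *Position* means control rank. Fix all the design's choices. Probabilities below refer to a uniformly random session.

Put $\omega=\lfloor\sqrt L/400\rfloor$ in the order-preserving case and $\omega=\lfloor L/16\rfloor$ in the unmerged case. In both cases $\omega$ has order $\Delta$. Suppose that $|A_0|,|A_1|\ge2m$ for an integer $m\ge1$ with $m\omega\le n$. We will show that
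$$m\le C_1\varepsilon n/\omega\tag{1}$$
for an absolute constant $C_1\ge1$.

Choose $B_z\subseteq A_z$ of size $m$. In the order-preserving case, choose each $B_z$ inside a single arm. The marketplace is symmetric under exchanging the labels 0 and 1, so we may assume that one of the following holds:

- (i) $B_1\subseteq P_0$ and $B_0\subseteq P_0$;
- (ii) $B_1\subseteq P_0$ and $B_0\subseteq P_1$;
- (iii) $B_1\subseteq P_1$, $B_0\subseteq P_0$ and $|P_1|\le|P_0|$.

**Step 3 (Nearby claims conflict).** Fix $a\in B_1$, $b\in B_0$ and ranks $L/8<r<r'\le L/4$ with $r'-r\le2\omega$. Condition on $R_1(a)=r$ and $R_0(b)=r'$. Say that $a$ and $b$ *conflict* if no permitted ranking displays them at $r$ and $r'$ respectively. We claim that they conflict with probability at least $3/800$.

In the unmerged case they always conflict. In case (i) they always conflict, because $b$ must precede $a$.

In case (ii), consider the items whose positions lie strictly between $r'$ and $L+1-r$. There are at least $L/2$ of them. Those in $P_0$ must precede $a$, and those in $P_1$ must precede $b$. Since $r<r'\le L/4$, there is again a conflict.

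In case (iii), let $t$ count the items of $P_1$ in the top $r-1$ of $R_1$. Let $t'$ count those in the top $r'-1$ of $R_0$. If $b$ is displayed at $r'$, exactly $t'$ items of $P_1$ precede her. If $a$ is displayed before $b$, at least $t+1$ do. So $t\ge t'$ implies a conflict.

Let $\zeta_j$ indicate that position $j$ belongs to $P_1$. Then $t-t'=S-F$, where
$$S=\sum_{j<r}(\zeta_{L+1-j}-\zeta_j),\qquad F=\sum_{r\le j<r'}\zeta_j .$$
Let $M$ be the number of nonzero terms of $S$. For $j<r$, exchanging the occupants of positions $j$ and $L+1-j$ preserves the conditional law, and it preserves $M$ and $F$. Hence, given $(M,F)$, the variable $S$ is a sum of $M$ independent fair signs. Its fourth moment is at most $3M^2$, so the Paley–Zygmund inequality and symmetry give
$$\mathbb P(S\ge\sqrt M/2\mid M,F)\ge3/32 .$$

It remains to show that $\mathbb P(F\le\sqrt M/2)\ge1/25$. The free positions are filled without replacement from $n-2$ producers, of whom a share $p\le1/2$ lie in $P_1$. A term of $S$ is nonzero with probability $p'\ge2p(1-p)\ge p$. Two given terms are both nonzero with probability at most
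$$p'^2\,\frac{(n-2)(n-3)}{(n-4)(n-5)}\le2p'^2 .$$
Therefore
$$\mathbb EM\ge pL/8,\qquad \mathbb EM^2\le\mathbb EM+2(\mathbb EM)^2,\qquad \mathbb EF\le2\omega p .$$

If $\mathbb EM<1$, then $p<8/L$ and $\mathbb P(F>0)\le16\omega/L\le1/25$, which suffices. If $\mathbb EM\ge1$, Paley–Zygmund gives $\mathbb P(M\ge\mathbb EM/2)\ge1/12$. Markov's inequality gives
$$\mathbb P\big(F>\sqrt{\mathbb EM/8}\big)\le16\omega/\sqrt L\le1/25 .$$
Since $1/12-1/25>1/25$, the claim follows.

**Step 4 (Counting misses).** The interval $(L/8,L/4]$ contains at least $L/(32\omega)$ disjoint windows of $2\omega$ consecutive ranks. Fix a window. Let $X_1$ count the members of $B_1$ whose treatment rank lies in its first half. Let $X_0$ count the members of $B_0$ whose control rank lies in its second half. Let $X\le X_0X_1$ count the conflicting pairs among them, and put $\mu=m\omega/n\le1$.

Step 3 gives $\mathbb EX\ge c\mu^2$. The counts $X_0,X_1$ concern disjoint positions. Writing $(x)_i$ for the falling factorial, we have for $i,j\in\{1,2\}$
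$$\mathbb E\{(X_0)_i(X_1)_j\}=\frac{(\omega)_i(\omega)_j(m)_i(m)_j}{(n)_{i+j}}\le C\mu^{i+j}.$$
Thus $\mathbb EX^2\le C\mu^2$, and Cauchy–Schwarz gives $\mathbb P(X>0)\ge c\mu^2$.

Each window with $X>0$ forces a miss for some member of $B_0\cup B_1$. Different windows involve different members. On the other hand, each producer appears with probability $L/n$, so the expected number of such misses is at most $2m\varepsilon L/n$. Hence
$$c\,\frac L\omega\Big(\frac{m\omega}n\Big)^2\le\frac{2m\varepsilon L}n ,$$
which is (1).

Finally, take $\varepsilon=(\Delta/n)^{1/(2k+1)}/(2C_1)$ and $m=\lfloor C_1\varepsilon n/\omega\rfloor+1$. Then $m\omega\le n$ but (1) fails. So every realization of the design satisfies
$$\min(|A_0|,|A_1|)<2m\le C(n/\Delta)^{2k/(2k+1)} .$$
Lemma 3 completes the proof. ∎

**Proof of Theorem 2.** Condition on $Z=(Z_a)$ in Steps 1–3. The rival sets and loads are then deterministic. Write $\ell_b(s)$ for the load used in session $s$, and $\ell_b$ for the final load. Put
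$$\nu_{a,j}=\sum_sw_{a,s}|N_{a,s}|^j .$$
Hölder's inequality gives $\nu_{a,i}\le\nu_{a,j}^{i/j}$ for $i\le j$. Call $a$ *kept* if $h\nu_a\le1$. The $\psi_a$ are independent, vanish unless $a$ is kept, and satisfy
$$\mathbb E|\psi_a|\le C,\qquad\mathbb E\psi_a^2\le C(h^{-1}+\ell_a).\tag{2}$$
If $\psi_a\neq0$, then $a$ is active in all her sessions. We have $\hat\tau-\hat\tau^*=2(T_1+T_2)/n$, where
$$T_1=\sum_a(2Z_a-1)\psi_a(Y_a-Y_a^*),\qquad T_2=\sum_a(2Z_a-1)\{\psi_a-K_h(U_a)\}Y_a^* .$$

**Step 1 (Mean of $T_1$).** Fix $a$, and condition on all the $V_b$, with $V_a\le q_a$. Given $U_a=u\le h$, the set $H_u$ of producers ahead of $a$ contains each $b\ne a$ independently with probability $u$. Their order is uniform. We may generate it by restricting an independent uniform order $\prec$ on $[n]\setminus\{a\}$.

By (P), for fixed $\prec$ the rank of $a$ in session $s$ is a function $r_s(H_u)$ that depends only on $H_u\cap N_{a,s}$. Put
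$$G(H)=Y_a\big((r_s(H))_s\big),\qquad f(u)=\mathbb EG(H_u).$$
Then $f$ is a polynomial, and $f(0)=Y_a^*$. We claim that
$$|f^{(k)}(u)|\le C\nu_{a,k}.\tag{3}$$

Let $D_bG(H)=G(H\cup\{b\})-G(H\setminus\{b\})$. Differentiating the product measure gives
$$f^{(k)}(u)=\sum_{b_1,\dots,b_k\text{ distinct}}\mathbb E\,D_{b_1}\cdots D_{b_k}G(H_u).$$
Fix $\prec$, the $b_i$, and the membership of all other producers. For $t\in[0,1]^k$, let $p_s(\cdot\,;t)$ be the law of $r_s$ when each $b_i$ is included independently with probability $t_i$. Define
$$g(t)=\sum_{(y_s)}Y_a\big((y_s)_s\big)\prod_sp_s(y_s;t),$$
where the sum runs over all rank vectors of $a$. At the vertices of the cube, each $p_s$ is a point mass, so $g$ agrees with $G$ there. Hence $D_{b_1}\cdots D_{b_k}G$ is the integral of $\partial_1\cdots\partial_kg$ over the cube.

The product rule gives one term for each map $\phi$ from $[k]$ to the sessions of $a$. In that term, $\partial_i$ acts on $p_{\phi(i)}$. The term vanishes unless $b_i\in N_{a,\phi(i)}$ for all $i$.

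A factor differentiated $j\ge1$ times is a signed measure of total mass zero and $\ell^1$ norm at most $2^j$. It is therefore a nonnegative combination of differences of point masses, with coefficients summing to at most $2^j$. The other factors are probability measures. By Definition 1, the term has absolute value at most $2^k\prod_{s\in\phi([k])}w_{a,s}$.

Now sum over the $b_i$, and group the maps $\phi$ by the partition $\mathcal P$ of $[k]$ that they induce. This gives
$$|f^{(k)}(u)|\le2^k\sum_\phi\prod_{s\in\phi([k])}w_{a,s}|N_{a,s}|^{|\phi^{-1}(s)|}\le2^k\sum_{\mathcal P}\prod_{J\in\mathcal P}\nu_{a,|J|}\le C\nu_{a,k},$$
which proves (3).

By Taylor's theorem and the moment conditions on $K$,
$$\Big|\int_0^hK_h(u)\{f(u)-f(0)\}\,du\Big|\le Ch^k\nu_{a,k}.$$
The factor $1_{\{V_a\le q_a\}}/q_a$ has mean one. Therefore $|\mathbb ET_1|\le Ch^k\sum_a\nu_{a,k}$.

**Step 2 (Variance of $T_1$).** We use the Efron–Stein inequality [14, Theorem 3.1] in the following form. If $T$ is a square-integrable function of independent inputs, and $T^{(b)}$ does not depend on input $b$, then $\operatorname{Var}T\le\sum_b\mathbb E(T-T^{(b)})^2$.

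Our inputs are the pairs $(U_b,V_b)$. Let $T_1^{(b)}$ be $T_1$ recomputed with $b$ never active and her term removed. This changes nobody else's activity or weight $\psi_a$. Define
$$\Gamma_b=\sum_sw_{b,s}1_{\{U_{b'}\le h\text{ for some }b'\in N_{b,s}\}},\qquad
W_{ab}=\sum_sw_{a,s}1_{\{b\in N_{a,s},\ V_b(1+h\ell_b(s))\le1\}}.$$
By (P) and 1-smoothness,
$$|T_1-T_1^{(b)}|\le|\psi_b|\Gamma_b+1_{\{U_b\le h\}}\sum_{a\ne b}|\psi_a|W_{ab}.\tag{4}$$

The variable $\Gamma_b\in[0,1]$ is independent of $\psi_b$ and has mean at most $h\nu_b$. For kept $b$, (2) therefore gives $\mathbb E\psi_b^2\Gamma_b^2\le C(\nu_b+\ell_b)$. For other $b$, this term is zero.

For the second term of (4), put $O_b=\sum_aW_{ab}$. This is at most the largest load $\ell_b(s)$ with $V_b(1+h\ell_b(s))\le1$, and is zero if there is none. So $O_b\le\ell_b$ and $\mathbb P(O_b>x)\le1/(hx)$. Thus
$$\mathbb EO_b^2\le\int_0^{\ell_b}\frac{2x}{hx}\,dx=\frac{2\ell_b}h .$$
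This bound, linear in the load, is the purpose of retirement.

The $W_{ab}$ depend only on $V_b$. By independence and (2), the second term of (4) has second moment at most
$$Ch\,\mathbb EO_b^2+C\sum_{a\text{ kept}}(1+h\ell_a)\,\mathbb EW_{ab}^2 .$$
Now $\sum_bW_{ab}^2\le\sum_bW_{ab}\le\nu_a$, and $h\nu_a\le1$ for kept $a$. Summing over $b$ yields
$$\operatorname{Var}T_1\le C\sum_a(\nu_a+\ell_a).$$

**Step 3 (The sum $T_2$).** Its terms are independent. For kept $a$, the term has mean zero and variance at most $Ch^{-1}(q_a^{-1}-1)=C\ell_a$. For any other $a$, its mean has absolute value at most $1\le(h\nu_a)^k\le h^k\nu_{a,k}$, and its variance is at most $C/h\le C\nu_a$.

**Step 4 (Part 1).** Combining Steps 1–3,
$$\mathbb E\{(\hat\tau-\hat\tau^*)^2\mid Z\}\le\frac{Ch^{2k}}n\sum_a\nu_{a,2k}+\frac C{n^2}\sum_a(\nu_a+\ell_a).$$
Lemma 1 gives $\mathbb E\nu_{a,j}\le C_j\Delta^j$ and
$$\mathbb E\sum_b\ell_b=\sum_{a,s}\bar w_{a,s}\,\mathbb E|N_{a,s}|\le Cn\Lambda\Delta .$$
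This proves the first bound. The second follows from $\mathbb E(\hat\tau^*-\tau)^2\le C/(nh)$.

**Step 5 (Part 2).** Here $\nu_a\le3$, so every producer is kept. The function $G$ is a sum of functions of at most $3j$ membership indicators. Hence $f$ has degree at most $3j<k$, and $\mathbb E(T_1\mid Z)=\mathbb E(T_2\mid Z)=0$. The variance bounds in Steps 2 and 3 used only 1-smoothness, so they give the claim.

**Step 6 (Part 3).** Let $\hat\sigma_*^2$ be $\hat\sigma^2$ with $Y_a^*$ in place of $Y_a$. Its mean is
$$\sigma^2=\frac{2\int_0^1K^2}{n^2h}\sum_a\{Y_a(R_0)^2+Y_a(R_1)^2\},$$
which has order $1/(nh)$. Since $h\to0$, we have $\operatorname{Var}\hat\tau^*=\sigma^2-O(1/n)\sim\sigma^2$. The summands of $\hat\tau^*$ are bounded by $C/(nh)=o(\sigma)$. Lindeberg's theorem gives $(\hat\tau^*-\tau)/\sigma\Rightarrow N(0,1)$, and part 1 gives $\hat\tau-\hat\tau^*=o_P(\sigma)$.

Next, $\operatorname{Var}\hat\sigma_*^2=O((nh)^{-3})=o(\sigma^4)$. When $U_a\le h$, we have $|Y_a-Y_a^*|\le2\cdot1_{\{V_a>q_a\}}+\Gamma_a$. Since $1-q_a\le h\ell_a$,
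$$\mathbb E|\hat\sigma^2-\hat\sigma_*^2|\le\frac C{n^2}\sum_a\mathbb E(\ell_a+\nu_a)\le\frac{C\Lambda\Delta}n=o(\sigma^2).$$
Slutsky's theorem completes the proof. ∎

**Proof of Theorem 3.** Use the reversal marketplace with $L=4$, and suppose that both arms have at least $\eta n$ members. A minimizer of the squared rank error sorts the items by $R^*$, because exchanging an inverted pair strictly lowers the error. All the designs in the theorem are thus order-preserving.

Let $a\in P_1$ occupy position 3, with position 1 in $P_0$ and position 4 in $P_1$. The item in position 4 precedes her, by order preservation. The item in position 1 also precedes her: it is either frozen at the top, or has score 1 against her score 2. So she is not displayed at her treatment rank 2. Such sessions form a share
$$\frac{|P_0|(|P_1|-1)}{4(n-1)(n-2)}\ge\frac{\eta^2}8$$
of her sessions.

Let $a\in P_0$ occupy position 1, with position 2 also in $P_0$. Then she is not displayed at her treatment rank 4. Such sessions form a share $(|P_0|-1)/\{4(n-1)\}\ge\eta/8$ of her sessions.

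Hence $A_1$ is empty for $\varepsilon=\eta^2/8$. Apply Lemma 3 with $N=0$. ∎

**Proof of Theorem 4.** Put $m=n-1$ and $\kappa=\lceil\sqrt m\rceil$.

**Step 1 (A marketplace with random hubs).** Fix a list of possible two-item sessions, with distinct time stamps and $R_0\ne R_1$. It has one session for each pair $\{i,j\}\subseteq[m]$, and $\kappa$ sessions for each pair $\{i,n\}$.

The seed of a stateless design determines the display in all of them. Let $W_{ij}=W_{ji}$ indicate that session $\{i,j\}$ would display $R_1$, with $W_{ii}=0$. Let $x_i$ be the share of the sessions $\{i,n\}$ that would display $R_1$.

Independently of the seed, draw a uniform set $H\subset[m]$ of size $\kappa$. The marketplace consists of the sessions $\{i,j\}$ and $\{i,n\}$ with $i\in[m]\setminus H$ and $j\in H$. Each such $i$ has $2\kappa$ sessions. Give her the response
$$Y_i=\frac12\Big\{\xi_i+\beta_0+\beta_1x_i+\frac1\kappa\sum_{j\in H}(b_j+b_j'x_i)W_{ij}\Big\},$$
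where all the $\xi_i$ and all coordinates of $\theta=(\beta_0,\beta_1,b,b')$ are independent with density $\rho$. All other responses are zero.

Then $|Y_i|\le1$. First differences are at most $1/(4\kappa)$, mixed second differences are at most $1/(8\kappa^2)$, and higher ones vanish. So the responses have the stated properties. The observed vector is $(\xi+A\theta)/2$ for a matrix $A$ determined by $H$ and the seed. The target is
$$\tau=\frac{m-\kappa}{2n}\lambda_H(\theta),\qquad\lambda_H(\theta)=\beta_1+\frac1\kappa\sum_{j\in H}(b_j+b_j').$$

**Step 2 (A direction that is hard to detect).** Fix the seed. For $u=(\beta_0,\beta_1,b,b')\in\mathbb R^{2+2m}$, define
$$(\bar Au)_i=\beta_0+\beta_1x_i+\frac1m\sum_{j=1}^m(b_j+b_j'x_i)W_{ij},\qquad\lambda(u)=\beta_1+\frac1m\sum_{j=1}^m(b_j+b_j'),$$
$$Q(u)=\beta_0^2+\beta_1^2+m^{-1/2}(\|b\|^2+\|b'\|^2)+\|\bar Au\|^2 .$$
Let $\lambda_*=\max\{\lambda(u):Q(u)\le1\}$. By the Riesz representation theorem, there is a vector $(e_0,e_1,f,g,y)$ of Euclidean norm $\lambda_*$ such that, for all $u$,
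$$\lambda(u)=e_0\beta_0+e_1\beta_1+m^{-1/4}(\langle f,b\rangle+\langle g,b'\rangle)+\langle y,\bar Au\rangle .$$
Comparing coefficients gives
$$\sum_iy_i=-e_0,\qquad\sum_iy_ix_i=1-e_1,$$
$$\sum_iy_iW_{ij}=1-m^{3/4}f_j,\qquad\sum_iy_ix_iW_{ij}=1-m^{3/4}g_j .$$
Since $W$ is symmetric, we can evaluate $\sum_{i,j}y_ix_iW_{ij}y_j$ in either order. This yields
$$-e_0-m^{3/4}\sum_jy_jg_j=1-e_1-m^{3/4}\sum_iy_ix_if_i .$$
By Cauchy–Schwarz, $1\le2\lambda_*+2m^{3/4}\lambda_*^2$. Hence $\lambda_*\ge m^{-3/8}/4$.

**Step 3 (Restricting to the hubs).** Take a maximizer $u$, which depends only on the seed. Obtain $v$ from $u$ by deleting the coordinates $b_j,b_j'$ with $j\notin H$. This is Maurey's sampling argument. Since $\|b\|^2+\|b'\|^2\le\sqrt m$, the variables $\lambda_H(v)$ and
$$\beta_0+\beta_1x_i+\frac1\kappa\sum_{j\in H}(b_j+b_j'x_i)W_{ij}\qquad(i\in[m])$$
have means $\lambda_*$ and $(\bar Au)_i$, and variances at most $2\sqrt m/(\kappa m)\le2/m$. It follows that $\mathbb E\|Av\|^2\le3$. Also $\mathbb E\|v\|^2\le2$, because $\kappa\le2\sqrt m$.

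For large $m$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$,
$$\|v\|^2+\|Av\|^2\le20\qquad\text{and}\qquad\lambda_H(v)\ge\lambda_*/2 .$$
On this event, Lemma 2 bounds the risk given $H$ and the seed from below by $c\lambda_*^2\ge c'n^{-3/4}$. Averaging over $H$ and the seed shows that some fixed marketplace and responses have risk of at least this order. ∎

### A.2 Extension to several items per producer

The unrestricted rate also holds when a producer may have several items in a session. Attach weights, differences and rival sets to items instead of sessions. The proof of Theorem 2 is then unchanged, since it uses only (P) and the sizes of the rival sets. It remains to extend the swap rule.

A cycle of $\pi$ with a single owner follows her arm if she is active, and follows $R_0$ otherwise. Split every other cycle into maximal runs of items with a common owner. A run fires if its owner is active and treated, and neither adjacent run has an active owner ahead of her. Its items then take their treatment slots, and the first item of the next run takes the vacated slot.

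Adjacent runs cannot both fire, so these moves are disjoint. The rivals of an item are the owners of the next run and of the two preceding runs, excluding its own owner. There are at most three, and (P) follows as in Lemma 1. The lower bound carries over because the set of marketplaces has only grown.
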